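\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fh}{\widehat f}
\newcommand{\wh}{\widehat w}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nin}[1]{|#1|_{\mathrm{in}}}
\newcommand{\nout}[1]{|#1|_{\mathrm{out}}}

\title{Interpolating Classifiers Pay the Logarithm of a Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-0.5in}

\begin{abstract}
This paper determines the worst-case test error of the minimum-norm interpolating classifier (MNIC) at a given sample size. Liang and Recht bounded this error by $R^2B^2/n$, where $R$ is the radius of the data and $B$ is the norm of the interpolant, assuming that the learning curve is monotone. We remove the assumption. For every distribution whose samples can be interpolated, the error is at most a universal constant times the expectation of
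\[
\frac{R^2B^2}{n}\,\log\Big(2+\min\Big\{\kappa,\ \frac{n}{R^2B^2}\Big\}\Big),
\]
where $\kappa$ is computed from the training set and never exceeds the condition number of the kernel matrix. Leave-one-out arguments pay a factor $\kappa$ in place of $\log\kappa$, and margin bounds always pay the logarithm of the sample size. We construct distributions that match our bound up to a constant, so the original bound is false without monotonicity. The same analysis covers ridge regression with penalty $\lambda$, where it reduces the leave-one-out factor $1+R^2/\lambda$ to its logarithm.
\end{abstract}

\section{Introduction}

The minimum-norm interpolating classifier (MNIC) is obtained by solving one linear system in the kernel matrix. It has no regularization parameter, and the norm of the solution is available as a by-product. One would like to know what this norm guarantees about the error on new data.

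Liang and Recht~\cite{LR} gave a short answer for sequential prediction. If MNIC is refitted after each example, it makes at most $R_n^2B_n^2$ mistakes on $n$ examples, where $R_n$ is the largest norm of a feature vector and $B_n$ is the norm of the final interpolant. For i.i.d.\ data, it follows that the test error is at most $\E[R_n^2B_n^2]/n$ at \emph{some} sample size up to $n$, and a similar bound holds for the average of the successive interpolants. For the classifier fitted to all $n$ points, their Theorem~3.3 needs the hypothesis that the expected error does not increase with the sample size. This is a delicate hypothesis for interpolation, whose learning curves can rise and fall several times~\cite{LRZ}.

Two methods apply without it. A leave-one-out argument loses the factor
\[
\kappa_n=R_n^2\,\frac{y^\top K^{-2}y}{y^\top K^{-1}y}\ \le\ \frac{R_n^2}{\lambda_{\min}(K)},
\]
where $K$ is the kernel matrix. A margin bound loses the factor $\log(n/(R_n^2B_n^2))$. We show that the true loss is the logarithm of the smaller of $\kappa_n$ and $n/(R_n^2B_n^2)$. The dependence on conditioning thus improves exponentially. For example, if $R_nB_n$ is bounded and $\kappa_n$ grows like $\log n$, both earlier methods give the rate $(\log n)/n$, and we obtain $(\log\log n)/n$.

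As in~\cite{LR}, the generalization bound comes from a mistake bound for arbitrary data. Ours counts the mistakes of a single interpolant on a randomly held-out half of the data. It requires no planted model and no assumption on the spectrum or the dimension, and it extends to regularized least-squares classification (RLSC).

We then show that the bound is optimal jointly in the norm, the conditioning and the sample size. On our examples, both the support vector machine and the averaged interpolant have error $O(R_n^2B_n^2/n)$, while MNIC is worse by the full logarithmic factor.

\section{Related Work}

The closest work is~\cite{LR}. Raginsky and Recht~\cite{RR} recently placed its key identity in the framework of optimal recovery and compared interpolants on two arbitrary samples. Their corollary for i.i.d.\ data still takes a minimum over sample sizes.

Leave-one-out analysis is the classical way to treat a fixed sample size; see Zhang~\cite{Z03} for kernel methods. Each leave-one-out residual of MNIC is at most $R_n^2$ times the corresponding entry of $K^{-1}y$ in absolute value. This bounds the expected squared error by $\E[R_{n+1}^2B_{n+1}^2\kappa_{n+1}]/(n+1)$, which is already as good as our bound when $\kappa_n$ is of order one or smaller. Rangamani, Rosasco and Poggio~\cite{RRP} control the stability of kernel interpolation by the condition number. Mourtada and Rosasco~\cite{MR} use exchangeability to analyze ridge regression, with factors polynomial in $R^2/\lambda$ in our normalization.

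Uniform bounds do not depend on conditioning. Srebro, Sridharan and Tewari~\cite{SST} obtain fast rates for smooth losses with a power of $\log n$. Larsen and Schalburg~\cite{LS} give the tight bound valid for all large-margin separators, which for an interpolant has order $(k/n)\log(en/k)$ with $k=R^2B^2$. The part of our bound that involves $n/k$ is therefore known. We include a short proof of it, based on the covering argument of Zhang~\cite{Z02}, in the form that we need. For the hard-margin support vector machine no logarithm is needed, either in expectation~\cite{VC} or, by a recent theorem of Hanneke and Kontorovich~\cite{HK}, with high probability.

Gr{\o}nlund, Kamma and Larsen~\cite{GKL} use a coupon-collector distribution to show that \emph{some} large-margin separator, chosen after seeing the sample, incurs the logarithm. We borrow this idea for our lower bound, and add a fixed kernel that makes the minimum-norm rule choose such a separator.

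Our upper bound uses several standard devices: swapping with a ghost sample~\cite{VC}, replace-one stability~\cite{BE}, and chaining~\cite{D}. The estimate for the raising operator in Appendix~\ref{app:imag} is familiar from operator Khintchine inequalities on Fock space~\cite{B}. The comparison in Lemma~\ref{lem:sens} was suggested by the hybrid argument for quantum search~\cite{BBBV}. All of the estimates we use are proved below.

\section{A Held-Out Mistake Bound for MNIC}\label{sec:main}

Let $\mathcal H$ be a Reproducing Kernel Hilbert Space with feature map $x\mapsto\phi_x$. Labels take values in $\{\pm1\}$. Call a data set $S=((x_i,y_i))_{i=1}^n$ \emph{interpolable} if some $f\in\mathcal H$ has $f(x_i)=y_i$ for all $i$. With $K_S$ the kernel matrix, the interpolant of least norm is then
\[
\fh_S=\sum_{i=1}^n\alpha_i\phi_{x_i},\qquad \alpha=K_S^\dagger y .
\]
Repeated points and singular kernel matrices are allowed. Define
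\[
R_S=\max_i\|\phi_{x_i}\|,\qquad B_S=\|\fh_S\|,\qquad A_S=\|\alpha\|_2,\qquad
\kappa_S=\frac{R_S^2A_S^2}{B_S^2}.
\]
The Cauchy--Schwarz inequality gives $R_SB_S\ge1$. If $\lambda_{\min}$ is the least nonzero eigenvalue of $K_S$, then $\kappa_S\le R_S^2/\lambda_{\min}\le\|K_S\|/\lambda_{\min}$. The quantity $\kappa_S$ can be much smaller than these bounds, since it only sees eigenvectors that correlate with the labels. Throughout, $C$ denotes a universal constant that may change from line to line. We make no attempt to keep it small.

A \emph{paired data set} consists of $2n$ fixed labeled points arranged in $n$ pairs. A \emph{random split} sends one point of each pair to the training set $S$ and the other to the held-out set $S'$, using independent fair coins. We assume that each of the $2^n$ possible training sets is interpolable. Everything rests on the following estimate.

\begin{lemma}\label{lem:key}
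Suppose that all features in a paired data set have norm at most $R$. There is a function $Y\ge0$ of the split, with $\E Y\le CR^2\,\E B_S^2$, such that every split satisfies
\[
\sum_{(x,y)\in S'}\big(y-\fh_S(x)\big)^2\le CR^2B_S^2\log\Big(2+\frac{R^2A_S^2}{B_S^2}\Big)+Y .
\]
\end{lemma}

The left side has $n$ terms, but $n$ does not appear on the right. The proof occupies Section~\ref{sec:proof}. We also use the following version of the classical margin bound, proved in Appendix~\ref{app:cover}. Let $M$ be the number of points $(x,y)\in S'$ with $y\fh_S(x)\le0$.

\begin{lemma}\label{lem:cover}
In the setting of Lemma~\ref{lem:key}, there is a function $Y'\ge0$ of the split, with $\E Y'\le1$, such that every split satisfies
\[
M\le CR^2B_S^2\log\Big(2+\frac{n}{R^2B_S^2}\Big)+Y' .
\]
\end{lemma}

Together they give a mistake bound that involves only statistics of the training set.

\begin{theorem}\label{thm:mistake}
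For a random split of any paired data set,
\[
\E M\le C\,\E\Big[R_S^2B_S^2\log\Big(2+\min\Big\{\kappa_S,\ \frac{n}{R_S^2B_S^2}\Big\}\Big)\Big].
\]
\end{theorem}

\begin{proof}
Suppose first that, for every split, $R_S$ equals the largest norm $R$ among all $2n$ features. Each mistake contributes at least one to the squared error, so both lemmas bound $M$. For each split, use the lemma with the smaller logarithm. The remainder is at most $Y+Y'$, whose expectation is at most $C\,\E[R_S^2B_S^2]$ because $R_SB_S\ge1$. This proves the claim in this case.

In general, list the $2n$ points in a fixed order of nonincreasing norm, and let $t$ be the first position that belongs to $S$. Since $\Pr[t>s]\le2^{-s}$, we have $\E t\le2$. Conditioning on $t$ fixes the coins of at most $t$ pairs and leaves the other coins independent and fair. In each fixed pair, replace the held-out point by a copy of the training point. This preserves the conditional law of $S$ and changes $M$ by at most $t$. The new paired data set falls under the first case. Averaging over $t$ proves the bound up to an additive $2$, which is absorbed because $R_SB_S\ge1$.
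\end{proof}

We now pass to an i.i.d.\ sample $S_n$, and write $R_n,B_n,A_n,\kappa_n$ for its statistics. Following~\cite{LR}, let $r_n$ be the smallest distance from one of the $n$ features to the span of the others.

\begin{theorem}\label{thm:gen}
Let $S_n$ consist of $n$ i.i.d.\ draws from a distribution $\mathcal D$, and assume that it is almost surely interpolable. Let $(\mathbf x,\mathbf y)$ be an independent draw from $\mathcal D$.
\begin{enumerate}
\item With no further assumption,
\[
\Pr\big[\mathbf y\fh_{S_n}(\mathbf x)\le0\big]\le\frac Cn\,
\E\Big[R_n^2B_n^2\log\Big(2+\min\Big\{\kappa_n,\ \frac{n}{R_n^2B_n^2}\Big\}\Big)\Big].
\]
\item If $\|\phi_{\mathbf x}\|\le R$ almost surely, then
\[
\E\big(\mathbf y-\fh_{S_n}(\mathbf x)\big)^2\le\frac Cn\,
\E\Big[R^2B_n^2\log\Big(2+\frac{R^2A_n^2}{B_n^2}\Big)\Big].
\]
\item If in addition $r_n\ge r>0$ almost surely, then
\[
\E\big(\mathbf y-\fh_{S_n}(\mathbf x)\big)^2\le C\,\frac{R^2\,\E B_n^2}{n}\,\log\frac{2R}{r}.
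\]
\end{enumerate}
\end{theorem}

\begin{proof}
Draw $2n$ independent points from $\mathcal D$, pair them, and split at random. Almost surely all $2^n$ training sets are interpolable, and $(S,S')$ has the law of two independent samples. Apply Theorem~\ref{thm:mistake} or Lemma~\ref{lem:key} conditionally on the $2n$ points, take expectations, and divide by $n$. This proves the first two parts.

For the third, put $k=R^2\E B_n^2\ge1$, which we may assume finite. Let $\mathcal L_m$ be the expected squared test error after $m\le n$ examples, so $\mathcal L_0=1$. The matrix $K_{S_m}$ is invertible, and the block inversion formula gives
\[
\alpha_i=(K_{S_m}^{-1})_{ii}\,\big(y_i-\fh_{S_m\setminus i}(x_i)\big),\qquad (K_{S_m}^{-1})_{ii}\le r^{-2}.
\]
Hence $\E A_m^2\le m\mathcal L_{m-1}/r^4$. The function $(b,a)\mapsto b\log(2+a/b)$ is concave and nondecreasing in each variable, and $B_m\le B_n$. By the second part and Jensen's inequality, the numbers $\xi_m=(m+1)\mathcal L_m/k$ satisfy
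\[
\xi_0\le1,\qquad \xi_m\le2C\log\big(2+(R/r)^4\xi_{m-1}\big)\quad(1\le m\le n).
\]
Their maximum $\xi$ is therefore finite, and $\xi\le1+8C\log(R/r)+2C\log(2+\xi)$. The last term is at most $\xi/2$ plus a constant, which completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:key}: Stability, Imaginary Signs and Chaining}\label{sec:proof}

A predictor of small norm that fits $S$ can be inaccurate on $S'$ only by using directions in which $S'$ carries nearly all of the energy of the data. Such directions may well exist, which is why uniform bounds pay $\log n$. We show that a regularized least-squares solution cannot concentrate on them unless its regularization is exponentially small. We then approach MNIC through a sequence of such solutions.

Rescale the features so that $R=1$, and identify their span with $\R^d$. Index the points by $j=(i,\tau)$, where $i=i(j)\in[n]$ is the pair and $\tau\in\{\pm1\}$. Encode the split by a uniform $\eps\in\{\pm1\}^n$, so that $\delta_j=(1+\tau\eps_i)/2$ indicates membership in $S$. For a function $g$ of $\eps$, let $g^{(i)}$ be its value after flipping $\eps_i$. All expectations in this section are finite averages over $\eps$.

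Put $\zeta_j=(\phi_j,y_j)\in\R^{d+1}$, so $\|\zeta_j\|^2\le2$, and define two seminorms by
\[
\nin u^2=\sum_j\delta_j\ip u{\zeta_j}^2,\qquad \nout u^2=\sum_j(1-\delta_j)\ip u{\zeta_j}^2 .
\]
For $u=(-f,1)$, these are the squared errors of $f$ on $S$ and on $S'$.

\paragraph{Stability in the unbalanced directions.}
Fix an integer $p\ge1$ and set $L=2500p$. We whiten with a matrix that does not depend on $\eps$:
\[
\Sigma=\sum_j\zeta_j\zeta_j^\top+2LI,\qquad \psi_j=\Sigma^{-1/2}\zeta_j,\qquad \tilde u=\Sigma^{1/2}u .
\]
Let $\Psi$ be the matrix with columns $\psi_j$. Then
\begin{equation}\label{eq:white}
\|\psi_j\|^2\le1/L,\qquad \|\Psi\|\le1,\qquad \|\tilde u\|^2=\nin u^2+\nout u^2+2L\|u\|^2 .
\end{equation}
The held-out energy is $\nout u^2=\ip{\tilde u}{Q\tilde u}$, where
\[
Q=\sum_j(1-\delta_j)\psi_j\psi_j^\top=\tfrac12\Psi\Psi^\top+\sum_i\eps_iD_i,\qquad
D_i=\tfrac12\big(\psi_{i,-1}\psi_{i,-1}^\top-\psi_{i,1}\psi_{i,1}^\top\big).
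\]
Symmetric matrices satisfy $(X-X')^2\preceq2X^2+2X'^2$, so \eqref{eq:white} gives
\begin{equation}\label{eq:D}
0\preceq Q\preceq I,\qquad \sum_iD_i^2\preceq\frac1{2L}I,\qquad \|D_i\|_F\le\frac1L .
\end{equation}
For a map $u:\{\pm1\}^n\to\R^{d+1}$, define the seminorm $\mathsf s_p$ by
\[
\mathsf s_p(u)^2=\E\sum_j\|Q^p\psi_j\|^2\,\|\tilde u-\tilde u^{(i(j))}\|^2 .
\]
This measures replace-one stability, giving appreciable weight only to points that overlap the large eigenvalues of $Q$.

\begin{lemma}\label{lem:cut}
There is a universal $p_0$ such that the following holds for $p\ge p_0$. For every $u:\{\pm1\}^n\to\R^{d+1}$, there is a function $Z\ge0$ of $\eps$ with
\begin{align}
\nout u^2&\le9\nin u^2+18L\|u\|^2+Z^2\qquad\text{for all }\eps,\label{eq:cut1}\\
\E Z^2&\le\frac CL\,\E\big[\nin u^2+\|u\|^2\big]+20\,(5/4)^{2p}\,\mathsf s_p(u)^2 .\label{eq:cut2}
\end{align}
\end{lemma}

\begin{proof}
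Fix a smooth, compactly supported $h:\R\to[0,1]$ that vanishes on $(-\infty,0.8]$ and equals one on $[0.9,1]$. Put $P=h(Q)$, $v=P\tilde u$ and $Z=\|v\|$. Since $x\le0.9+0.1h(x)^2$ on $[0,1]$, we have $\nout u^2\le0.9\|\tilde u\|^2+0.1Z^2$. By \eqref{eq:white}, this rearranges to \eqref{eq:cut1}.

The vector $v$ lies in the eigenspaces of $Q$ with eigenvalue at least $0.8$. As $\|\Psi\|\le1$, it follows that
\[
\sum_j(1-\delta_j)\ip{\psi_j}v^2\ge0.8Z^2,\qquad \sum_j\delta_j\ip{\psi_j}v^2\le0.2Z^2 .
\]
Flipping $\eps_{i(j)}$ exchanges $\delta_j$ and $1-\delta_j$, so $\E[(1-\delta_j)\ip{\psi_j}{v^{(i(j))}}^2]=\E[\delta_j\ip{\psi_j}v^2]$. Minkowski's inequality and $\sqrt{0.8}-\sqrt{0.2}=\sqrt{0.2}$ now give
\begin{equation}\label{eq:swap}
\E Z^2\le5\,\E\sum_j\ip{\psi_j}{v-v^{(i(j))}}^2 .
\end{equation}
We split $v-v^{(i)}=(P-P^{(i)})\tilde u+P^{(i)}(\tilde u-\tilde u^{(i)})$.

For the first term, write $h(x)=\int\hat h(t)e^{\im tx}\,dt$ and $c_h=\int|t\hat h(t)|\,dt<\infty$. Since $Q-Q^{(i)}=2\eps_iD_i$, Duhamel's formula reads
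\[
e^{\im tQ}-e^{\im tQ^{(i)}}=2\im t\eps_i\int_0^1e^{\im(1-s)tQ^{(i)}}D_i\,e^{\im stQ}\,ds .
\]
Minkowski's inequality and \eqref{eq:D} yield
\[
\Big(\sum_i\|(P-P^{(i)})\tilde u\|^2\Big)^{1/2}
\le2\int|t\hat h(t)|\int_0^1\Big(\sum_i\|D_ie^{\im stQ}\tilde u\|^2\Big)^{1/2}ds\,dt
\le\frac{2c_h}{\sqrt{2L}}\|\tilde u\| .
\]
Each pair has two points and $\|\psi_j\|^2\le1/L$, so $\sum_j\ip{\psi_j}{(P-P^{(i(j))})\tilde u}^2\le4c_h^2L^{-2}\|\tilde u\|^2$.

For the second term, $h(x)\le(5x/4)^p$ on $[0,1]$. Thus, with $i=i(j)$,
\[
|\ip{\psi_j}{P^{(i)}(\tilde u-\tilde u^{(i)})}|\le(5/4)^p\,\|(Q^{(i)})^p\psi_j\|\,\|\tilde u-\tilde u^{(i)}\| .
\]
After flipping $\eps_i$ inside each expectation, the expected squares of the right sides sum to $(5/4)^{2p}\mathsf s_p(u)^2$. Hence \eqref{eq:swap} becomes
\[
\E Z^2\le40c_h^2L^{-2}\,\E\|\tilde u\|^2+10\,(5/4)^{2p}\mathsf s_p(u)^2 .
\]
Finally, \eqref{eq:white} and \eqref{eq:cut1} give $\|\tilde u\|^2\le10\nin u^2+20L\|u\|^2+Z^2$. Once $L^2\ge80c_h^2$, we can move the term in $\E Z^2$ to the left and obtain \eqref{eq:cut2}.
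\end{proof}

\paragraph{Imaginary signs.}
The weights $\|Q^p\psi_j\|^2$ are exponentially small on average. The difficulty is that a predictor could be unstable exactly when they are large. We control this correlation by evaluating $Q^p$ at imaginary signs.

Let $V(z)$ be the unique multilinear matrix polynomial in $z_1,\dots,z_n$ with $V(\eps)=Q(\eps)^p$ on $\{\pm1\}^n$. At real signs, $\|V\|$ can be close to one. At $z_i=\pm\im$, the coefficients $(1-\tau z_i)/2$ in the definition of $Q$ have modulus $1/\sqrt2$, and this leads to a uniform bound.

\begin{proposition}\label{prop:imag}
For all $z\in\{\pm\im\}^n$ and $i\in[n]$, we have $\|V(z)\|\le(3/4)^p$ and $\|\partial_iV(z)\|_F\le(3/4)^p$.
\end{proposition}

The proof is in Appendix~\ref{app:imag}. We apply the proposition to the following regularized solutions. For $0<\lambda\le1/2$, let $w_\lambda=(-f_\lambda,1)$ minimize
\[
\Gamma_\lambda(w)=\|w\|^2+\lambda^{-1}\nin w^2+\lambda\big(\nin w^2+\nout w^2\big)
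\]
over vectors of the form $w=(-f,1)$. These solutions give a small weight to the held-out points, and are used only in the analysis.

\begin{lemma}\label{lem:sens}
For every $p\ge1$ and $0<\lambda\le1/2$,
\[
\mathsf s_p(w_\lambda)^2\le8L\lambda^{-8}(3/4)^{2p}\,\E\big[\nin{w_\lambda}^2+\nout{w_\lambda}^2\big].
\]
\end{lemma}

\begin{proof}
Drop the subscript $\lambda$. Let $\Phi$ have the $2n$ features as columns, let $K=\Phi^\top\Phi$, and let $e=y-\Phi^\top f\in\R^{2n}$ be the vector of all residuals. Neither $K$ nor $y$ depends on $\eps$. With $\Lambda=\operatorname{diag}(\delta_j+\lambda^2)$, the optimality condition is $\lambda f=\Phi\Lambda e$, and therefore
\begin{equation}\label{eq:normal}
(\lambda I+K\Lambda)e=\lambda y .
\end{equation}

We first bound the effect of one flip. Put $\eta_i=(e_{i,1}^2+e_{i,-1}^2)^{1/2}$ and $\Delta=f-f^{(i)}$. Subtracting the two optimality conditions gives $\lambda\Delta+\Phi\Lambda^{(i)}\Phi^\top\Delta=\Phi(\Lambda-\Lambda^{(i)})e$. Taking the inner product with $\Delta$, we get
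\[
\lambda\|\Delta\|^2+\lambda^2\|\Phi^\top\Delta\|^2\le\eta_i\|\Phi^\top\Delta\| .
\]
So $\|\Phi^\top\Delta\|\le\lambda^{-2}\eta_i$ and $\|\Delta\|^2\le\eta_i^2/(4\lambda^3)$. By \eqref{eq:white}, $\|\tilde w-\tilde w^{(i)}\|^2\le L\lambda^{-4}\eta_i^2$. It remains to prove
\begin{equation}\label{eq:decor}
\E\sum_j\|Q^p\psi_j\|^2\eta_{i(j)}^2\le8\lambda^{-4}(3/4)^{2p}\,\E\|e\|^2 .
\end{equation}

Define operators on functions of $\eps$ by $J_ig=\eps_ig^{(i)}$. They are commuting isometries of $L^2$ with $J_i^2=-I$. Over $\mathbb C$ they thus have a common orthonormal eigenbasis, with joint eigenvalues in $\{\pm\im\}^n$. For a multilinear polynomial $F$, write $F(J)=F(J_1,\dots,J_n)$. If the coefficients of $F$ lie in a Euclidean space and $g$ is scalar, expanding $g$ in this eigenbasis gives
\begin{equation}\label{eq:spectral}
\E\|F(J)g\|^2\le\max_{z\in\{\pm\im\}^n}\|F(z)\|^2\ \E g^2 .
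\end{equation}
We also have
\begin{equation}\label{eq:comm}
F(J)1=F(\eps),\qquad F(J)(\delta_jg)-\delta_jF(J)g=-\tau\,(\partial_iF)(J)\,g^{(i)}\quad\text{for }j=(i,\tau).
\end{equation}
The first identity is immediate for monomials. The second holds because $J_i(\eps_ig)-\eps_iJ_ig=-2g^{(i)}$, while every other $J_{i'}$ commutes with multiplication by $\eps_i$.

Let $F$ have real scalar coefficients, and apply $F(J)$ to each coordinate of \eqref{eq:normal}. Writing $c_{i,\tau}=-\tau(\partial_iF)(J)e_{i,\tau}^{(i)}$, we find from \eqref{eq:comm} that
\[
(\lambda I+K\Lambda)F(J)e+Kc=\lambda F(\eps)y=(\lambda I+K\Lambda)F(\eps)e .
\]
With $G=\Lambda^{1/2}K\Lambda^{1/2}\succeq0$, the matrix $\lambda I+K\Lambda$ is similar to $\lambda I+G$ and so is invertible. Hence
\[
F(\eps)e=F(J)e+(\lambda I+K\Lambda)^{-1}Kc .
\]
Moreover, $(\lambda I+K\Lambda)^{-1}K=\Lambda^{-1/2}(\lambda I+G)^{-1}G\Lambda^{-1/2}$ has norm at most $\lambda^{-2}$. For each index $j'$, it follows that
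\[
\E\big(F(\eps)e_{j'}\big)^2\le2\,\E\big(F(J)e_{j'}\big)^2+2\lambda^{-4}\sum_{i,\tau}\E\big((\partial_iF)(J)e_{i,\tau}^{(i)}\big)^2 .
\]
Sum this inequality over all $j$, over the coordinates $F$ of the vector polynomial $V\psi_j$, and over the two indices $j'$ in the pair of $j$. The left side becomes the left side of \eqref{eq:decor}. By \eqref{eq:spectral} and Proposition~\ref{prop:imag}, the first terms on the right sum to at most $4L^{-1}(3/4)^{2p}\E\|e\|^2$. The second terms sum to
\[
4\lambda^{-4}\sum_{i,\tau}\E\big\|(\partial_iV\,\Psi)(J)e_{i,\tau}^{(i)}\big\|_F^2\le4\lambda^{-4}(3/4)^{2p}\,\E\|e\|^2,
\]
where we used the same two facts and $\|\Psi\|\le1$. This proves \eqref{eq:decor}.
\end{proof}

\paragraph{Chaining to the interpolant.}
Write $\wh=(-\fh_S,1)$, $A=A_S$ and $B=B_S\ge1$. We must bound $T=\nout{\wh}^2$. Put $W=T+2A^2$.

For any $w=(-f,1)$, the expansion of $\fh_S$ in the training features gives $|\ip{\fh_S}{f-\fh_S}|\le A\nin w$. Therefore
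\[
\Gamma_\lambda(w)\ge1+B^2+\|w-\wh\|^2-2A\nin w+\lambda^{-1}\nin w^2 .
\]
On the other hand, $\Gamma_\lambda(w_\lambda)\le\Gamma_\lambda(\wh)=1+B^2+\lambda T$. Using $2A\nin w\le2\lambda A^2+\nin w^2/(2\lambda)$ and $\lambda\le1/2$, we obtain
\begin{equation}\label{eq:approx}
\|w_\lambda-\wh\|^2+\nin{w_\lambda}^2\le\lambda W .
\end{equation}

For integers $l\ge0$, set $\lambda_l=2^{-2^l}$, $p_l=c_02^l$ and $L_l=2500p_l$, and abbreviate $w_l=w_{\lambda_l}$. Since $\lambda_l^{-8}=2^{8p_l/c_0}$, we can fix a universal integer $c_0\ge p_0$ so large that
\begin{equation}\label{eq:c0}
160L_l\lambda_l^{-8}(15/16)^{2p_l}\le L_l^{-2}\qquad\text{for all }l\ge0 .
\end{equation}
Define
\[
N_l=\|w_l\|^2+\lambda_l^{-1}\nin{w_l}^2,\qquad T_l=\nin{w_l}^2+\nout{w_l}^2 .
\]
Apply Lemma~\ref{lem:cut} with $p=p_l$ to $u=w_l$ and, for $l\ge1$, to $u=w_l-w_{l-1}$. Call the remainders $Z_l$ and $Z_l'$. Lemma~\ref{lem:sens}, \eqref{eq:c0} and the triangle inequality for $\mathsf s_{p_l}$ give
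\begin{equation}\label{eq:Z}
\E Z_l^2\le\frac{C\,\E N_l}{L_l}+\frac{\E T_l}{L_l^2},\qquad
\E (Z_l')^2\le\frac{C\,\E[N_l+N_{l-1}]}{L_l}+\frac{2\,\E[T_l+T_{l-1}]}{L_l^2}.
\end{equation}

We claim that these remainders are summable. By \eqref{eq:cut1}, $T_l\le18L_lN_l+Z_l^2$, so \eqref{eq:Z} implies $\E T_l\le CL_l\,\E N_l$. The optimality of $w_l$ gives $N_l\le\Gamma_{\lambda_l}(w_{l+1})\le N_{l+1}+\lambda_lT_{l+1}$. Hence
\[
\E N_l\le(1+C\lambda_lL_{l+1})\,\E N_{l+1}.
\]
Also $N_l\le\Gamma_{\lambda_l}(\wh)\le2B^2+\lambda_lT$, so $\limsup_l\E N_l\le2\,\E B^2$. Because $\sum_l\lambda_lL_{l+1}$ is a finite universal constant, we conclude that $\E N_l\le C\,\E B^2$ for every $l$. Both right sides in \eqref{eq:Z} are then at most $C2^{-l}\E B^2$. By Minkowski's inequality,
\begin{equation}\label{eq:Zsum}
Z_*=\sum_{l\ge0}Z_l+\sum_{l\ge1}Z_l'\qquad\text{satisfies}\qquad \E Z_*^2\le C\,\E B^2 .
\end{equation}

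Now fix a split, and let $m\ge0$ be the least integer with $\lambda_mW\le B^2$. Minimality gives $2^m\le2\log_2(2+W/B^2)$. By \eqref{eq:approx}, we have $\|w_m\|\le3B$, $\nin{w_m}\le B$ and $w_l\to\wh$. For $l=m+1+s$ with $s\ge0$, the same inequality bounds both $\|w_l-w_{l-1}\|$ and $\nin{w_l-w_{l-1}}$ by
\[
2\sqrt{\lambda_{m+s}W}\le2B\sqrt{\lambda_{m+s}/\lambda_m}\le2B\,2^{-(2^s-1)/2}.
\]
Inequality \eqref{eq:cut1} holds for every split, so we may use it although $m$ depends on the split:
\begin{align*}
\sqrt T&\le\nout{w_m}+\sum_{l>m}\nout{w_l-w_{l-1}}\\
&\le CB\,2^{m/2}\Big(1+\sum_{s\ge0}2^{s/2}2^{-(2^s-1)/2}\Big)+Z_*\ \le\ CB\,2^{m/2}+Z_* .
\end{align*}
Squaring, and recalling that $W=T+2A^2$, gives
\[
T\le CB^2\log(2+A^2/B^2)+CB^2\log(1+T/B^2)+2Z_*^2 .
\]
The middle term is at most $T/2$ plus a universal multiple of $B^2$. Thus $T\le CB^2\log(2+A^2/B^2)+4Z_*^2$. In view of \eqref{eq:Zsum}, Lemma~\ref{lem:key} holds with $Y=4Z_*^2$. \qed

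\section{Consequences for Ridge Regression}\label{sec:ridge}

For $\lambda>0$, the RLSC predictor $\fh_{S_n,\lambda}$ minimizes $\sum_i(y_i-f(x_i))^2+\lambda\|f\|^2$. Its coefficient vector is $(K_{S_n}+\lambda I)^{-1}y$. We use the complexity measure of~\cite{LR},
\begin{equation}\label{eq:Blambda}
B_{n,\lambda}^2=y^\top(K_{S_n}+\lambda I)^{-1}y=\min_{f\in\mathcal H}\Big\{\|f\|^2+\frac1\lambda\sum_{i=1}^n(y_i-f(x_i))^2\Big\}.
\end{equation}

\begin{corollary}\label{cor:ridge}
For every distribution with $\|\phi_{\mathbf x}\|\le R$ almost surely, and every $\lambda>0$,
\[
\E\big(\mathbf y-\fh_{S_n,\lambda}(\mathbf x)\big)^2\le C\,\frac{(R^2+\lambda)\,\E B_{n,\lambda}^2}{n}\,\log\Big(2+\frac{R^2}{\lambda}\Big).
\]
\end{corollary}

\begin{proof}
Append mutually orthogonal vectors of squared length $\lambda$ to the $2n$ features of a paired data set. Every training set becomes interpolable, and MNIC for the new features agrees with RLSC on the held-out points. The squared radius is at most $R^2+\lambda$, the squared norm of the interpolant is \eqref{eq:Blambda}, and $A_S^2\le B_S^2/\lambda$. Apply Lemma~\ref{lem:key} and average as in Theorem~\ref{thm:gen}.
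\end{proof}

For comparison, suppose that some $f_\star\in\mathcal H$ fits all labels, so $B_{n,\lambda}\le\|f_\star\|$. In terms of this norm, Theorem~1 of~\cite{MR} gives the bound $(R^2+\lambda)\|f_\star\|^2(1+R^2/\lambda)/n$. Corollary~\ref{cor:ridge} replaces the last factor by its logarithm, without introducing a logarithm of the sample size or the dimension.

\section{A Scenario Where the Logarithm Is Necessary}\label{sec:lower}

Our example has one frequent input and many rare ones. The kernel couples the rare inputs so that the interpolant can reduce its norm by lowering its values on those that it has not seen. When only a few remain unseen, it lowers these values enough to change their sign.

\begin{theorem}\label{thm:lower}
There are universal constants $c,C_0>0$ with the following property. Let $n$ be an integer and $k,\kappa$ be real numbers with $\min\{k,\kappa,n/k\}\ge C_0$. There are a kernel with $\|\phi_x\|^2\le R^2=3$ and a distribution such that, almost surely and for every sample size $i$, the matrix $K_{S_i}$ is invertible and
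\[
R^2B_i^2\le k,\qquad R^2/\lambda_{\min}(K_{S_i})\le\kappa,
\]
while
\[
\Pr\big[\mathbf y\fh_{S_n}(\mathbf x)<0\big]\ge c\,\frac kn\,\log\min\Big\{\kappa,\frac nk\Big\}.
\]
\end{theorem}

\begin{proof}
Take $C_0=500^2$ and set
\[
m=\Big\lfloor\frac k{246}\Big\rfloor,\quad \nu=\Big\lfloor\sqrt{\min\{\kappa,n/k\}}\Big\rfloor,\quad d=m\nu,\quad
\lambda=\frac1{164\nu},\quad q=1-\nu^{-1/n}.
\]
Then $\nu\ge500$, $m\nu^2\le n/246$ and $\frac{\log\nu}{2n}\le q\le\frac{\log\nu}n$. In particular, $d\le n/2$ and $dq\le1/8$.

For a function $g$ on $\{0,1,\dots,d\}$, write $\xi_b=g(0)-g(b)$ and define the Hilbert norm
\[
\|g\|_0^2=g(0)^2+\sum_{b=1}^d\xi_b^2+\frac1m\Big(9m\,g(0)-\sum_{b=1}^d\xi_b\Big)^2 .
\]
Let $K_0$ be its reproducing kernel. Since $g(b)^2\le2\|g\|_0^2$, we have $K_0(b,b)\le2$. The constant function $1$ has squared norm $1+81m\le82m$.

An input is a pair $(b,\omega)$. Each value $b\in\{1,\dots,d\}$ has probability $q$, the value $0$ has the remaining mass, and $\omega$ is independent and uniform on $[0,1]$. The label is $+1$. (Multiplying each feature and its label by an independent sign balances the classes and changes nothing below.) We use the kernel $K_0(b,b')+\lambda\one\{\omega=\omega'\}$.

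Almost surely all sampled values of $\omega$ are distinct. Thus $K_{S_i}\succeq\lambda I$, and $3/\lambda=492\nu\le\nu^2\le\kappa$. Let $n_b$ count the occurrences of $b$ in the sample. At a fresh input $(b,\omega)$, MNIC predicts $g(b)$, where $g$ minimizes
\begin{equation}\label{eq:lowerobj}
\|g\|_0^2+\frac1\lambda\sum_{b=0}^dn_b\big(1-g(b)\big)^2 .
\end{equation}
By \eqref{eq:Blambda}, the minimum is the squared norm of the interpolant. It is at most $82m\le k/3$ at every sample size. This verifies the almost sure claims.

Now take the sample size to be $n$, and let $U\subseteq\{1,\dots,d\}$ be the set of unseen values. We claim that
\begin{equation}\label{eq:bad}
|U|\le5m\ \text{ and }\ n_0\ge d\qquad\Longrightarrow\qquad g(b)<0\ \text{ for all }b\in U .
\end{equation}
Indeed, $\sum_bn_b(1-g(b))^2\le82m\lambda=m/(2\nu)$. With $n_0\ge d$, this gives $g(0)\ge1/2$. By Cauchy--Schwarz, it also gives
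\[
\sum_{b\in[d]\setminus U}\xi_b\le d\,|1-g(0)|+\sum_{b\in[d]\setminus U}|1-g(b)|
\le\sqrt{\frac{d^2}{n_0}+d}\ \sqrt{\frac m{2\nu}}\le m .
\]
For $b\in U$, differentiating \eqref{eq:lowerobj} in $g(b)$ shows that $\xi_b=\theta$, where $\theta=9g(0)-m^{-1}\sum_{b'=1}^d\xi_{b'}$. Consequently
\[
\Big(1+\frac{|U|}m\Big)\theta\ge9g(0)-1\ge7g(0).
\]
So $\theta\ge\frac76g(0)$ and $g(b)=g(0)-\theta<0$, which proves \eqref{eq:bad}.

Fix $b\ge1$. The event $b\in U$ has probability $(1-q)^n=1/\nu$. Conditionally on it, the draws are still i.i.d., each other nonzero value is unseen with probability at most $1/\nu$, and a draw is nonzero with probability at most $dq\le1/8$. Hence $|U|-1$ has conditional mean at most $m$, and $n-n_0$ has conditional mean at most $n/8$. By Markov's inequality, each of the events $|U|>5m$ and $n_0<n/2$ has conditional probability at most $1/4$. Summing over the test value $b$ and using \eqref{eq:bad}, we obtain
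\[
\Pr\big[\mathbf y\fh_{S_n}(\mathbf x)<0\big]\ge dq\cdot\frac1{2\nu}\ge\frac{m\log\nu}{4n}.
\]
The theorem follows because $m\ge k/492$ and $\log\nu\ge\frac13\log\min\{\kappa,n/k\}$.
\end{proof}

Both $\kappa_n$ and $R^2/r_n^2$ are at most $R^2/\lambda_{\min}(K_{S_n})$. The example therefore shows that the logarithms in all three parts of Theorem~\ref{thm:gen} have the right order. It also shows that the bound $\E[R_n^2B_n^2]/n$ can fail by an unbounded factor when the learning curve is not monotone. The norm bound in the example holds at every sample size, so the averaged interpolant of~\cite{LR} and the support vector machine~\cite{VC} both have error at most $k/(n+1)$ on it.

Finally, the minimizer of \eqref{eq:lowerobj} is RLSC for the kernel $K_0$, with $B_{n,\lambda}^2\le82m$. Its error is at least $\frac m{4n}\log\frac1{164\lambda}$. Thus the logarithm in Corollary~\ref{cor:ridge} is necessary too, even when a function of small norm fits every label.

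\section{Conclusions and Future Work}

Without monotonicity, the worst-case error of MNIC has order $(k/n)\log\min\{\kappa,n/k\}$ whenever $k=R^2B^2$, $\kappa$ and $n/k$ exceed a constant. Interpolation therefore matches the rate of the maximum-margin classifier when the kernel matrix is well conditioned. It degrades logarithmically with the conditioning until it reaches the rate of the worst large-margin separator.

Our bounds hold in expectation, and their constants are large. It would be useful to find the sharp constant and a high-probability version. Our proof also uses the linearity of the normal equations in an essential way. Does a logarithmic dependence on conditioning hold for regularized minimizers of other smooth losses?

\appendix

\section{Proof of Proposition~\ref{prop:imag}}\label{app:imag}

We represent $V(z)$ as a corner of the $p$th power of a larger matrix. In order to treat the derivative as well, let every coordinate of $z$ lie in $\{\pm\im\}$, except that at most one coordinate may lie in $\{\pm1\}$. Define $2\times2$ matrices
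\[
X_i=\begin{pmatrix}z_i&\sqrt2\\ \sqrt2&-z_i\end{pmatrix}\ \text{ if }z_i=\pm\im,\qquad X_i=z_iI\ \text{ if }z_i=\pm1 .
\]
In both cases $X_i^2=I$, $X_i^\top=X_i$, and the upper left entry is $z_i$. Here $\top$ denotes the transpose without conjugation. Let $X_i$ act on the $i$th factor of $(\mathbb C^2)^{\otimes n}$. Index the standard basis of this space as $b_H$, where $H\subseteq[n]$ lists the factors that carry the second basis vector. Put
\[
\mathsf Q=\tfrac12\Psi\Psi^\top\otimes I+\sum_iD_i\otimes X_i,\qquad \iota x=x\otimes b_\emptyset .
\]
The $X_i$ commute and square to the identity, just as the signs $\eps_i$ do. Expanding powers therefore gives
\begin{equation}\label{eq:expand}
\mathsf Q^s=\sum_{H\subseteq[n]}\E\Big[Q^s\prod_{i\in H}\eps_i\Big]\otimes\prod_{i\in H}X_i .
\end{equation}
In particular, $V(z)=\iota^\top\mathsf Q^p\iota$.

Let $\Pi$ project onto the vectors $\sum_{|H|\le p}x_H\otimes b_H$. We claim that $\|\Pi\mathsf Q\Pi\|\le3/4$. Write $\mathsf Q=\mathsf Q_0+\sqrt2(\mathsf U+\mathsf U^\top)$, where $\mathsf Q_0$ is block diagonal and
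\[
\mathsf U(x\otimes b_H)=\sum_{i\notin H,\ z_i=\pm\im}D_ix\otimes b_{H\cup\{i\}} .
\]
Each block of $\mathsf Q_0$ has the form $\Psi\operatorname{diag}(\gamma)\Psi^\top$. All entries of $\gamma$ equal $(1\pm\im)/2$, except possibly in one pair, where they are $0$ and $1$. By \eqref{eq:white}, $\|\mathsf Q_0\|\le1/\sqrt2+1/L$. For $\xi=\sum_Hx_H\otimes b_H$, Cauchy--Schwarz and \eqref{eq:D} give
\[
\|\Pi\mathsf U\xi\|^2=\sum_{|H|\le p}\Big\|\sum_{i\in H,\ z_i=\pm\im}D_ix_{H\setminus\{i\}}\Big\|^2
\le p\sum_H\sum_i\|D_ix_H\|^2\le\frac p{2L}\|\xi\|^2 .
\]
Since $L=2500p$, we conclude that
\[
\|\Pi\mathsf Q\Pi\|\le\frac1{\sqrt2}+\frac1{2500}+\frac2{50}<\frac34 .
\]
One application of $\mathsf Q$ increases $|H|$ by at most one. So $\mathsf Q^s\iota=(\Pi\mathsf Q\Pi)^s\iota$ for $s\le p$. Using also $\mathsf Q^\top=\mathsf Q$, we obtain
\begin{equation}\label{eq:powers}
\|\iota^\top\mathsf Q^s\|=\|\mathsf Q^s\iota\|\le(3/4)^s\qquad(0\le s\le p).
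\end{equation}
The case $s=p$ proves the bound on $V(z)$.

For the derivative, fix $z\in\{\pm\im\}^n$ and $i$. Let $z^\pm$ be obtained by replacing $z_i$ with $\pm1$, and let $\mathsf Q_\pm$ be the corresponding matrices. Multilinearity gives $\partial_iV(z)=\frac12(V(z^+)-V(z^-))$. Since $\mathsf Q_+-\mathsf Q_-=2D_i\otimes I$, telescoping yields
\[
\partial_iV(z)=\sum_{s=0}^{p-1}\iota^\top\mathsf Q_+^{p-1-s}(D_i\otimes I)\mathsf Q_-^s\iota .
\]
Write $\mathsf Q_-^s\iota x=\sum_HG_Hx\otimes b_H$. By \eqref{eq:expand}, each $G_H$ is a linear combination of real symmetric matrices, so $G_H^\top=G_H$. Therefore
\[
\|(D_i\otimes I)\mathsf Q_-^s\iota\|_F^2=\sum_H\|D_iG_H\|_F^2=\sum_H\|G_HD_i\|_F^2=\|\mathsf Q_-^s\iota D_i\|_F^2\le(3/4)^{2s}L^{-2},
\]
by \eqref{eq:powers} and \eqref{eq:D}. Applying \eqref{eq:powers} to $\mathsf Q_+$ as well gives $\|\partial_iV(z)\|_F\le(p/L)(3/4)^{p-1}\le(3/4)^p$. \qed

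\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

Rescale so that $R=1$. Let $\mathcal G_s$ be the set of sums of at most $s$ of the $4n$ vectors $\pm\phi_j/2$, with repetition allowed. Then $|\mathcal G_s|\le\binom{4n+s}s\le\big(e(1+4n/s)\big)^s$. For $g\in\mathcal G_s$, put $H_g=\{j:y_j\ip g{\phi_j}<1/2\}$. This set does not depend on the split, and it is entirely held out with probability at most $2^{-|H_g|}$. Hence
\[
Y'=\sum_{s\ge1}\frac{2^{-s}}{|\mathcal G_s|}\sum_{g\in\mathcal G_s}2^{|H_g|}\,\one\{H_g\text{ is held out}\}
\qquad\text{satisfies}\qquad \E Y'\le1 .
\]

Fix a split and start from $g=0$. While some $j$ has $|\ip{\fh_S-g}{\phi_j}|\ge1/2$, add $\pm\phi_j/2$ to $g$, choosing the sign of this inner product. Each step reduces $\|\fh_S-g\|^2$ by at least $1/4$. The procedure thus stops at some $g\in\mathcal G_s$ with $s=\lceil4B_S^2\rceil\le5B_S^2$. For this $g$, the set $H_g$ contains every mistake and no training point. It follows that
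\[
M\le|H_g|\le s+\log_2|\mathcal G_s|+\log_2Y'\le CB_S^2\log\big(2+n/B_S^2\big)+Y',
\]
as required. \qed

\end{document}
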